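# How many Yuan steps can the Cauchy steps stabilize? The SDC method with a compact Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** The SDC gradient method alternates $h$ steepest descent steps with $m$ steps that reuse one Yuan steplength. In experiments it is monotone when $h$ is not too small. We ask whether a large $h$ protects the method however ill-conditioned the problem is. To this end we consider convex quadratics that have a compact positive definite Hessian and attain their minimum. If $m\le3$ and $h$ exceeds an absolute constant, SDC converges on every such problem from every starting point. If $m\ge4$, then for every $h\ge2$ there are a problem and a starting point for which the objective values are unbounded. More generally, let the initial error lie in the range of the $\nu$-th power of the Hessian. Then convergence holds for $h\ge h_0(m,\nu)$ when $2m<6\nu+7$, and it can fail for every $h$ when $2m>6\nu+7$.

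**Keywords** gradient methods · Yuan steplength · ill-posed problems · source conditions.

## 1 Introduction

We consider the problem

$$\underset{x\in H}{\text{minimize}}\ f(x)\equiv\tfrac12\langle x,Ax\rangle-\langle b,x\rangle, \tag{1.1}$$

where $H$ is a real Hilbert space and $A$ is self-adjoint and positive definite. A gradient method sets $x_{k+1}=x_k-\alpha_kg_k$, with $g_k=Ax_k-b$. The Steepest Descent (SD) method uses the Cauchy steplength $1/a_k$, where $a_k=\langle g_k,Ag_k\rangle/\|g_k\|^2$. The Yuan steplength [15] is

$$\alpha_k^Y=2\left(a_{k-1}+a_k+\sqrt{(a_{k-1}-a_k)^2+4a_{k-1}^2\|g_k\|^2/\|g_{k-1}\|^2}\right)^{-1}. \tag{1.2}$$

The SDC method of De Asmundis, di Serafino, Hager, Toraldo and Zhang [4] works in cycles. Each cycle takes $h\ge2$ Cauchy steps, evaluates (1.2) once, and uses that value for $m\ge1$ steps.

The repeated steps may increase $f$. However, the main experiments in [4] show no increase for $h\in\{10,20,\dots,50\}$ and $m\in\{2,4,8\}$, except when $(h,m)=(10,8)$, with condition numbers up to $10^6$. The authors also suggest using SDC on ill-posed problems, and its filtering effect on discrete problems of this kind is studied in [5]. This raises the following question. *Given $m$, is there a number of Cauchy steps that keeps the method stable however ill-conditioned the problem is?*

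The available theory does not decide this. The $R$-linear convergence of SDC was obtained in [4] from Dai's framework [3]. Li and Huang [7] proved the factor $1-1/\kappa(A)$ for a broad class of nonmonotone rules. For the Barzilai–Borwein method, linear convergence in Hilbert space is due to Azmi and Kunisch [2] and the sharp factor to Yang and Yuan [14]. All these results need a finite condition number. So do the recent results on finite termination and superlinear convergence of cyclic rules [6,13]. For operators with nonclosed range the convergence of SD is classical [8], but we know of no convergence or divergence theorem for SDC.

We answer the question for compact $A$, the standard setting of ill-posed problems. Let $x^*$ be the minimizer, and let $x_0-x^*$ lie in the range of $A^\nu$.

- If $2m<6\nu+7$, then SDC converges for all $h\ge h_0(m,\nu)$, whatever $A$ is (Theorem 3.1).
- If $2m>6\nu+7$, then for every $h\ge2$ there is an example with $\limsup f(x_k)=\infty$ (Theorem 4.1).

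For $\nu=0$, this says that Cauchy steps can stabilize three repetitions of the Yuan steplength, but not four.

The threshold has the following informal explanation. A block of Yuan steps of length $1/\theta$ can multiply $\|g\|^2$ by about $\theta^{1-2m}$. For this to keep happening after long runs of Cauchy steps, the gradient must be carried by eigenvalues of order at most $\theta^3$. There the smoothness of the error allows only $\|g\|^2\lesssim\theta^{6+6\nu}$.

Section 2 collects basic identities. Section 3 proves the convergence theorem and Section 4 constructs the divergent examples. Section 5 lists what remains open.

Throughout, we make the following assumptions.

**Assumption 1** *$A$ is compact and self-adjoint, $\langle x,Ax\rangle>0$ for $x\ne0$, and $b=Ax^*$ for some $x^*\in H$.*

**Assumption 2** *$x_0-x^*$ belongs to the range of $A^\nu$, where $\nu\ge0$.*

For $\nu=0$ the second assumption is no restriction. We put $p=2+2\nu$, so that $2m<6\nu+7$ reads $2m-1<3p$. The method stops if a gradient vanishes. The unit mass at $\lambda$ is denoted by $\delta_\lambda$.

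## 2 Preliminary results

Following Akaike [1] (see also [9]), we describe the gradients by measures. Let $\rho_k$ give each eigenvalue the squared norm of the corresponding component of $g_k$. Scaling $f$ does not change the iterates, so we assume that the largest atom of $\rho_0$ is $1$. We call $r_k=1/\alpha_k$ the *root* of step $k$, since

$$\rho_{k+1}=(1-\lambda/r_k)^2\rho_k .$$

Let $N_k=\|g_k\|^2$ and $w_k=\rho_k/N_k$. The probability measure $w_k$ has mean $a_k$, and we denote its variance by $\sigma_k^2$. We also set

$$t_k=w_k(\{1\}),\qquad \Delta_k=N_k/a_k,\qquad \Phi_q(k)=\int\lambda^{-q}\,d\rho_k .$$

Then $\Phi_1(k)=2(f(x_k)-f(x^*))$ and $\Phi_p(k)=\|A^{-\nu}(x_k-x^*)\|^2<\infty$, and $\Phi_q(k)$ is nondecreasing in $q$. Jensen's inequality and $\lambda^2\le\lambda$ give

$$N_k\le a_k^q\,\Phi_q(k)\quad(q\ge0),\qquad \sigma_k^2\le a_k(1-a_k). \tag{2.1}$$

The next lemma gathers known facts. See [1] for the monotonicity of the variance and [16, Appendix B.1] for the interpretation of (1.2) as a reciprocal Ritz value.

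**Lemma 2.1** *Let step $k$ be a Cauchy step with $g_{k+1}\ne0$. Then*

$$w_{k+1}=\frac{(\lambda-a_k)^2}{\sigma_k^2}w_k,\quad N_{k+1}=\frac{\sigma_k^2}{a_k^2}N_k,\quad \frac{\Delta_{k+1}}{\Delta_k}=\frac{\sigma_k^2}{a_ka_{k+1}}\le1,\quad \sigma_k\le\sigma_{k+1}. \tag{2.2}$$

*Let $\theta_-<\theta$ be the Ritz values of $A$ on $\operatorname{span}\{g_k,Ag_k\}$. Then $\theta=1/\alpha^Y_{k+1}$ and $a_k,a_{k+1},\sigma_k\le\theta$. The vector $z=(A-\theta_-I)g_k/\|g_k\|$ has Rayleigh quotient $\theta$, and $\sigma_k\le\|z\|\le1$. Finally, $\theta$ is the only number not smaller than $a_k$ such that*

$$I_0I_2=I_1^2,\qquad\text{where } I_i=\int(\lambda-a_k)^i(\theta-\lambda)\,d\rho_k . \tag{2.3}$$

*Proof* The first two identities follow from the update of $\rho_k$. The vectors $v_k=g_k/\|g_k\|$ and $v_{k+1}=g_{k+1}/\|g_{k+1}\|$ are orthonormal, and $Av_k=a_kv_k-\sigma_kv_{k+1}$. Hence $A$ compresses to the positive definite matrix

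$$\begin{pmatrix}a_k&-\sigma_k\\-\sigma_k&a_{k+1}\end{pmatrix}.$$

Its larger eigenvalue is the reciprocal of (1.2), with eigenvector $z=(a_k-\theta_-)v_k-\sigma_kv_{k+1}$. Moreover, $\sigma_{k+1}=\|(A-a_{k+1}I)v_{k+1}\|\ge|\langle Av_{k+1},v_k\rangle|=\sigma_k$. Equation (2.3) is the characteristic equation in the basis $g_k,(A-a_kI)g_k$, and $0<\theta_-<a_k$. □

By the *Yuan root* of a cycle we mean the common root $\theta$ of its last $m$ steps. We call an index $j$ *regular* if $\operatorname{mod}(j,h+m)\le h$.

## 3 Convergence analysis below the threshold

In this section $2m-1<3p$. We fix numbers $P$ and $\varepsilon$ with

$$P\ge2m-1,\qquad p<P<3p,\qquad \varepsilon=\min\{1,(3p-P)/2\}.$$

We may assume that the method does not terminate. Then all roots are smaller than $1$, so $t_k>0$. Indeed, a Cauchy root equal to $1$ ends the iteration at once, and a Yuan root equal to $1$ leaves only the atom $\theta_-$. By compactness there is $\gamma\in(0,1)$ such that $1$ is the only atom of $\rho_0$ in $[1-\gamma,1]$.

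We first show that it is enough to bound the gradient at the start of the Yuan blocks with small roots. For $1\le q\le p$ and $0<s\le1$, let

$$\varphi_s(\lambda)=\min\{\lambda^{-q},s^{P-q}\lambda^{-P}\},\qquad \Psi_s(k)=\int\varphi_s\,d\rho_k .$$

Measuring repeated steps with a negative power of $A$ goes back to Raydan and Svaiter [11].

**Lemma 3.1** *Let $j\le k$ with $j$ regular, and let $\theta_0\le1$. Suppose that $N_l\le\theta^{P+\varepsilon}M$ whenever a Yuan block with root $\theta<\theta_0$ starts at an index $l\in[j,k)$. Then, for $0<s\le\theta_0$ and $C_0=(1+2^p)/(1-2^{-\varepsilon})$,*

$$\Psi_s(k)\le\Psi_s(j)+C_0s^{P-q+\varepsilon}M, \tag{3.1}$$

$$\Phi_q(k)\le s^{q-P}\Phi_q(j)+C_0s^\varepsilon M. \tag{3.2}$$

*Proof* Consider a Cauchy step $i$ and put $y=\lambda/a_i$. The function $y\varphi_s$ is nonincreasing and $\int(1-y)\,d\rho_i=0$, so $\int y\varphi_s\,(1-y)\,d\rho_i\ge0$. Therefore

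$$\Psi_s(i)-\Psi_s(i+1)=\int y\varphi_s\,(2-y)\,d\rho_i\ge\int y\varphi_s\,d\rho_i\ge s^{P-q}N_i. \tag{3.3}$$

Now consider a Yuan block starting at $l$. Put $y=\lambda/\theta$ and let $1\le i\le m$. If $\theta\ge s$, then

$$\varphi_s(\lambda)\big((1-y)^{2i}-1\big)\le\varphi_s(\theta)(y-1).$$

For $y\le1$ this holds because the left side is at most $-y\varphi_s(\lambda)\le-\varphi_s(\theta)$. For $y>1$ it follows from $\varphi_s(\lambda)=\varphi_s(\theta)y^{-P}$ and $(y-1)^{2i}\le(y-1)y^P$. Integrating and using $a_l\le\theta$, we get

$$\Psi_s(l+i)\le\Psi_s(l)\qquad(\theta\ge s). \tag{3.4}$$

If $\theta<s$, we use $(1-y)^{2i}\le1+y^{P+1}$ and $a_l\le\theta$ to obtain $\Psi_s(l+i)\le\Psi_s(l)+s^{P-q}\theta^{-P}N_l$. Also $\Psi_s(l)\le\Psi_{s/2}(l)+(2/s)^qN_l$. By the hypothesis on $N_l$,

$$\Psi_s(l+i)\le\Psi_{s/2}(l)+(1+2^q)s^{P-q+\varepsilon}M\qquad(\theta<s). \tag{3.5}$$

Since $\Psi_{s/2}\le\Psi_s$ and $2^{-\varepsilon}C_0+1+2^q\le C_0$, inequality (3.1) follows from (3.3)–(3.5) by induction on $k$, for all $s$ at once. Then (3.2) follows from $s^{P-q}\Phi_q\le\Psi_s\le\Phi_q$. □

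The next lemma is the source of the threshold. It shows that a cycle violating the hypothesis of Lemma 3.1 must start with an extremely small weight on the largest eigenvalue.

**Lemma 3.2** *Let $R=1+6p(p-1)(3p+7)/\varepsilon$. Consider a cycle with Yuan root $\theta$, and number its indices from $0$. Suppose that $\Phi_p(k)\le M$ for $0\le k\le h$ and that $N_h>\theta^{P+\varepsilon}M$. If $\theta$ is small enough in terms of $h,p,P$, then $t_0\le\theta^{2h-R}$.*

*Proof* We scale the measures so that $M=1$, put $\varepsilon'=\varepsilon/(p-1)$, and let $C$ denote constants depending on $h,p,P$. By (2.1) and (2.2), for $0\le k\le h$,

$$1\ge a_k^{p-1}\ge\Delta_k\ge\Delta_h>\theta^{P-1+\varepsilon}\ge\theta^{3p-1-\varepsilon}. \tag{3.6}$$

Since $3p-1\le5(p-1)$, this gives $a_k\ge\theta^{5-\varepsilon'}$. By Lemma 2.1, $\sigma_0\le\dots\le\sigma_{h-1}\le\theta$.

Some open interval of length $c=1/(4h+8)$ in $[1/4,1/2]$ contains none of $a_0,\dots,a_h$. Call $k$ *high* if $a_k$ lies above this interval, and *low* otherwise. The indices $h-1$ and $h$ are low. We claim that

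$$\Delta_{k+1}/\Delta_k\le C\theta^{\varepsilon'}\quad\text{for every high }k. \tag{3.7}$$

Let $j$ be the last high index, and regard $X=\lambda-a_j$ as a random variable under $w_j$. We have $EX=0$, $|X|\le1$ and $EX^3=\sigma_j^2(a_{j+1}-a_j)\le-c\sigma_j^2$. Hence $EX_+=EX_-\ge c\sigma_j^2$, and

$$w_{j+1}((a_j,1])=EX_+^2/\sigma_j^2\ge c^2\sigma_j^2 .$$

Each later Cauchy step $i$ multiplies the weight of $(a_j,1]$ by at least $c^2/\sigma_i^2$. At index $h$ this weight is at most $a_h/a_j\le4\theta$. Therefore

$$\sigma_j^2\le C\theta\prod_{j<i<h}\sigma_i^2 .$$

If $j\le h-3$, then $\sigma_k^2\le C\theta^5$ for every high $k$. In this case (3.7) follows from $\Delta_{k+1}/\Delta_k\le4\sigma_k^2/a_{k+1}$.

If $j=h-2$, then $\sigma_j^2\le C\theta\sigma_{h-1}^2\le C\theta^2a_{h-1}\le C\theta^3$. Thus $\Delta_{h-1}\le C\theta^2\Delta_{h-2}$, which gives (3.7) for $k=j$. For high $k<j$ it improves (3.6) to

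$$a_{k+1}^{p-1}\ge\Delta_{h-2}\ge\theta^{3(p-1)-\varepsilon}/C .$$

So $a_{k+1}\ge\theta^{3-\varepsilon'}/C$, while $\sigma_k^2\le C\theta^3$. This proves (3.7).

The ratios $\Delta_{k+1}/\Delta_k$ are at most $1$, and their product is at least $\theta^{3p}$. Hence, for small $\theta$, there are at most $R_0=6p/\varepsilon'$ high indices.

Now $t_{k+1}/t_k=(1-a_k)^2/\sigma_k^2$. For low $k$ this is at least $\theta^{-2}/4$. For high $k$, by (2.1), it is at least

$$\sigma_k^2=a_ka_{k+1}\Delta_{k+1}/\Delta_k\ge\theta^{3p+5}/4 .$$

Since $t_h\le1$, we conclude that $t_0\le4^h\theta^{2h-(3p+7)R_0}\le\theta^{2h-R}$. □

We return to the global numbering of the iterates. We show next that such a small weight cannot build up gradually: some single root must have been very close to $1$. The proof adapts the induction over the spectrum in [10,3], run here from the upper end.

**Lemma 3.3** *Let $k$ be the first index of a cycle, and let $\beta_k$ be the minimum of $\gamma/2$ and the numbers $1-r_i$ with $i<k$. Then $1/t_k\le K\beta_k^{-2m-2}$, where $K$ depends only on $\gamma$, $m$ and $t_0$.*

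*Proof* Let $Q_i(s)=\rho_i([1-s,1])/\rho_i(\{1\})$. Then $Q_i(s)\le Q_i(1)=1/t_i$, and $Q_i(s)=1$ for $s\le\gamma$.

We split each cycle into *moves*. Each of the first $h-1$ steps is a move, and the last $m+1$ steps form one move. Consider a move from $i$ to $i'$ whose largest root is $1-\beta$. Relative to the atom at $1$, a step of this move with root $r$ multiplies the mass at $\lambda$ by $(\lambda-r)^2/(1-r)^2$. This factor is at most $1$ on $[1-2\beta,1]$ and at most $\beta^{-2}$ everywhere. In particular, $Q_{i'}(s)\le Q_i(s)$ for $s\le2\beta$.

We also have

$$1/t_{i'}\le3\beta^{-2m-2}Q_i(3\beta/2). \tag{3.8}$$

For a single Cauchy step, Markov's inequality gives $w_i([1-3\beta/2,1])\ge1/3$, and (3.8) follows. For the long move we apply Markov's inequality to the spectral measure of the vector $z$ of Lemma 2.1, which is dominated by $w_i$. This gives $w_i([1-3\beta/2,1])\ge\sigma_i^2/3$. Hence

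$$1/t_{i+1}\le\beta^{-2}\sigma_i^2/t_i\le3\beta^{-2}Q_i(3\beta/2),$$

and the Yuan steps contribute a factor of at most $\beta^{-2m}$.

Let $\bar Q(s)$ be the maximum of $Q_i(s)$ over the endpoints $i\le k$ of moves. A move can increase $Q_i(s)$ only if $\beta<s/2$. Using (3.8) separately for $\beta\le\gamma/2$ and $\beta>\gamma/2$, we obtain

$$\bar Q(s)\le\max\big\{1/t_0,\ 3\beta_k^{-2m-2},\ 3(2/\gamma)^{2m+2}\bar Q(3s/4)\big\}.$$

We iterate this from $s=1$ until $s\le\gamma$. □

A root close to $1$ is in turn followed by a very small gradient.

**Lemma 3.4** *Let $k$ be the first index of a cycle, and let $\Phi_p(i)\le M$ for $i\le k$. If a root $1-\beta\ge1/2$ is used before index $k$, then $N_j\le(2\beta)^{1/3}M$ for some regular $j\le k+1$.*

*Proof* If the root belongs to a Cauchy step $i$, then $N_{i+1}\le N_i(1-a_i)/a_i\le2\beta M$.

Otherwise it is the Yuan root $\theta$ of a cycle. Let $i$ be the last Cauchy step of that cycle, and let $l=i+m+1$. On $[0,1]$ we have $|1-\lambda/a_i|\le1/a_i$ and $|1-\lambda/\theta|\le1$. Hence

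$$a_l^2N_{l+1}=N_l\sigma_l^2\le\|(A-\theta_-I)g_l\|^2\le\frac{N_i}{a_i^2}\|(I-A/\theta)z\|^2\le M\,\frac{1-\theta}{\theta}\le2\beta M .$$

Here we applied the first inequality of (2.1) to $g_i$ and the second to $z$. Moreover, $N_{l+1}\le\Delta_{l+1}\le\Delta_l\le a_lM$. Thus $N_{l+1}^3\le2\beta M^3$, and we take $j=l+1$. □

We can now prove convergence.

**Theorem 3.1** *Let $2m<6\nu+7$. There is $h_0$, depending only on $m$ and $\nu$, with the following property. If $h\ge h_0$ and Assumptions 1–2 hold, then SDC either terminates at $x^*$ or satisfies $\|A^{-\nu}(x_k-x^*)\|\to0$. In particular, $x_k\to x^*$.*

*Proof* We take

$$h_0=\max\{R,\ 12(m+1)(P+1+P^2/\varepsilon)\}$$

and put $M_l=\max_{i\le l}\Phi_p(i)$. We claim that, for a sufficiently small $\theta_0>0$, every Yuan block with root $\theta<\theta_0$ and first index $l$ satisfies

$$N_l\le\theta^{P+\varepsilon}M_l. \tag{3.9}$$

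Consider the first block that violates (3.9), and put $k=l-h$. By Lemma 3.2, $t_k\le\theta^h$. By Lemma 3.3, $\beta_k\le(K\theta^h)^{1/(2m+2)}$. For small $\theta_0$ this is less than $\gamma/2$, so $1-\beta_k$ is an earlier root. Lemma 3.4 and the Cauchy–Schwarz inequality give a regular $j\le l$ with

$$\Phi_1(j)\le\big(N_j\Phi_2(j)\big)^{1/2}\le K_1\theta^{h/(12m+12)}M_l .$$

All earlier blocks with roots below $\theta_0$ satisfy (3.9). We may therefore apply (3.2) between $j$ and $l$, with $q=1$ and $s=\theta^{(P+1)/\varepsilon}$. By the choice of $h_0$,

$$\Phi_1(l)\le(K_1+C_0)\theta^{P+1}M_l .$$

On the other hand, $\Phi_1(l)\ge N_l/\theta>\theta^PM_l$. Since $K_1$ and $C_0$ do not depend on $\theta_0$, this is impossible for small $\theta_0$. The claim is proved.

From now on $q=p$. We apply (3.2) with $j=0$ and with $s\le\theta_0$ such that $C_0s^\varepsilon\le1/2$. This gives $M_k\le s^{p-P}\Phi_p(0)+M_k/2$, so $M=\sup_kM_k$ is finite.

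Next, $N_j\to0$ along some sequence of regular indices. If the Yuan roots have a positive lower bound $s$, this follows from (3.3) and (3.4). Otherwise it follows from (3.9). By (3.1),

$$\Phi_p(j)\le\Psi_s(j)+s^{-p}N_j\le\Psi_s(0)+C_0s^\varepsilon M+s^{-p}N_j .$$

Since $P>p$, dominated convergence gives $\Psi_s(0)\to0$ as $s\to0$. Hence $\Phi_p(j)\to0$ along the same sequence. Applying (3.2) from these indices, we get $\limsup_k\Phi_p(k)\le C_0s^\varepsilon M$ for every small $s$. □

**Remark 3.1** For $\nu=0$, the choice $P=2m-1$ gives $h_0=468$ when $m=2$ and $h_0=2688$ when $m=3$. We have not tried to optimize these values.

**Remark 3.2** The variant SDCM of [4] caps each steplength at $2/a_k$. It converges under Assumptions 1–2 for all $h$ and $m$. Indeed, with $y=\alpha_k\lambda$ we have $\int(2-y)\,d\rho_k\ge0$, and $y\varphi_s$ is positive and nonincreasing. So no step increases any $\Psi_s$. By (3.3), $N_j\to0$ along the Cauchy steps. For $q=p$ we have $\Phi_p(j)\le\Psi_s(0)+s^{-p}N_j$, and hence the nonincreasing sequence $\Phi_p=\Psi_1$ tends to zero.

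## 4 Divergence above the threshold

We construct trajectories backwards in time. Let $\rho^+$ have finitely many atoms, and let $r\in(0,1)$ be a point that is not an atom and satisfies

$$\int\frac{d\rho^+}{\lambda-r}=0. \tag{4.1}$$

For every $Z\ge0$, the measure

$$\rho=(1-\lambda/r)^{-2}\rho^++Z\delta_r \tag{4.2}$$

has mean $r$, and a Cauchy step maps it to $\rho^+$. Thus a backward step may create an eigenvalue, which the forward step removes exactly. We take $Z=0$ unless stated otherwise.

In this section the data depend on a small parameter, and all statements hold when it is small enough. We write $U\ll V$ if $U/V\to0$, $U\sim V$ if $U/V\to1$, and $U\asymp V$ if $U/V$ stays between two positive constants. The next lemma reverses one cycle. The number $\iota$ serves to adjust the parity of $h$.

**Lemma 4.1** *Let $\iota\in\{0,1\}$ and $h-\iota\ge2$. Let $\rho^+=\pi+WN\delta_1+\omega$ have finitely many atoms, where $\pi$ has mass $N$ and support in $(0,u]$. Given $D>0$, define $\theta$ and $\tau$ by*

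$$D=W\theta^{2m+2+2\iota},\qquad \tau=W\theta^{2m-1}=D\theta^{-3-2\iota}.$$

*Assume the following, where $K_0$ is a sufficiently large constant depending on $h$.*

*(a) $\theta\ll1$ and $(u/\theta)^2\ll\tau\ll1$. If $h-\iota\ge3$, also $u\ll D$.*

*(b) $\omega$ has mass $\ll ND$, its atoms tend to zero uniformly, and none of them lies in $[\theta/K_0,K_0\theta]\cup[D/K_0,K_0D]$.*

*Then there is an SDC cycle $\rho_0,\dots,\rho_{h+m}=\rho^+$ with Yuan root $\theta$ such that:*

*(i) below $1$, the measure $\rho_0$ consists of $(1+o(1))\pi$, a measure bounded by a constant multiple of $\omega$, and two new atoms at $\theta/3$ and $\theta$;*

*(ii) the new atoms have mass $O(N)$, and mass $O(ND^{4/3})$ if $h-\iota\ge3$;*

*(iii) $\rho_0(\{1\})\asymp N/D$ if $h-\iota$ is even, and $\rho_0(\{1\})\asymp ND$ if it is odd;*

*(iv) if $h-\iota$ is even, then $\rho_1(\{1\})\asymp ND$ and $\rho_1((0,1))\asymp N$; if moreover $h\ge4$, then $a_1\asymp D$.*

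*The implied constants depend only on $h$ and $m$.*

*Proof* *The last $m+1$ steps.* Let $a=\theta/3$ and

$$\tilde\rho=(1-\lambda/a)^{-2}(1-\lambda/\theta)^{-2m}\rho^+ .$$

This changes $\pi$ by a factor $1+o(1)$ and multiplies $\omega$ by a bounded factor. The mass at $1$ becomes $\tilde T\sim N\tau a^2\theta$. Thus $\tilde T\ll N\theta^3$, and the mass of $\omega$ is $\ll\tilde T$.

Put $I_i=\int(\lambda-a)^i(\theta-\lambda)\,d\tilde\rho$. Then $I_2\sim Na^2\theta$ and

$$I_1^2-I_0I_2=-\frac12\iint(\lambda-\lambda')^2(\theta-\lambda)(\theta-\lambda')\,d\tilde\rho(\lambda)\,d\tilde\rho(\lambda')\sim N\theta\tilde T .$$

The main term comes from pairing $\pi$ with the atom at $1$. Pairs within $\pi$ contribute $O(N^2\theta^2u^2)$, which is negligible by (a). Pairs involving $\omega$ contribute $o(\tilde T)\cdot O(N\theta+\tilde T)$, which is also negligible. Hence the numbers

$$X=\frac{I_1^2-I_0I_2}{I_2(\theta-a)}\sim\frac{N\tau\theta}{\theta-a},\qquad Y=\frac{\int(a-\lambda)\,d\tilde\rho}{\theta-a}\sim\frac{Na}{\theta-a} \tag{4.3}$$

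are positive, and $X\ll Y$.

Set $\rho_{h-1}=\tilde\rho+X\delta_a+Y\delta_\theta$. By the choice of $Y$, its mean is $a$. The new atoms leave $I_1$ and $I_2$ unchanged and add $X(\theta-a)$ to $I_0$, so (2.3) holds. Thus the Yuan root is $\theta$, and the last $m+1$ steps map $\rho_{h-1}$ to $\rho^+$. For later use we note that this computation is valid uniformly for $a\in[\theta/3,\theta)$.

*The parity step.* If $\iota=1$, we take one backward step with a root of order $\theta$. Since $Y\sim N/2$, at $r=c\theta$ with $c\in[1/2,5/6]$ the integral (4.1) equals

$$\frac N\theta\left(-\frac1c+\frac1{2(1-c)}+o(1)\right).$$

It therefore has a zero $r\sim2\theta/3$. For either value of $\iota$, the mass at $1$ is now $\asymp ND$ and the remaining mass is $\asymp N$.

*The remaining $h-1-\iota$ steps.* We alternate two kinds of backward steps, starting with (S).

(S) Suppose that the mass $T$ at $1$ is much smaller than the remaining mass $S$, which lies near $0$. Then (4.1) has a zero with $1-r\sim T/S$. The mass at $1$ becomes $\sim S^2/T$, and the other masses change by a factor $1+o(1)$.

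(L) Suppose that $T\asymp N/D$. For $r\asymp D$ we have $u\ll r\ll\theta$, and by (b) the integral (4.1) equals $T-N/r+o(N/D)$. So it has a zero $r\sim N/T\asymp D$. The mass at $1$ becomes $\asymp ND$, and $\pi$ changes by a factor $1+o(1)$. The two new atoms are multiplied by $O(D^2/\theta^2)$, which is $O(D^{4/3})$ because $D\ll\theta^3$.

The constants that locate these roots do not depend on $K_0$. For large $K_0$ we therefore have $|1-\lambda/r|\ge1/2$ for every root $r$ and every atom $\lambda$ of $\omega$. The last backward step is of type (S) exactly when $h-\iota$ is even, and a step (L) occurs exactly when $h-\iota\ge3$. This gives (i)–(iv). □

**Theorem 4.1** *Let $\nu\ge0$. Suppose either that $2m>6\nu+7$ and $h\ge2$, or that $h=2$, $m\ge3$ and $m>2\nu+1$. Then there are a problem (1.1) and a point $x_0$ satisfying Assumptions 1–2 for which the SDC iterates satisfy*

$$\limsup_{k\to\infty}f(x_k)=\infty .$$

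*Proof* We shall choose exponents $p<q<\chi$ and $\Lambda>1$. For small $\xi$, let $L=\log(1/\xi)$. A *state of size $\xi$* is a measure $\pi+WN\delta_1+\omega$ with finitely many atoms such that:

- $\pi$ has mass $N\in[\xi^q/2,2\xi^q]$ and support in $(0,\xi L]$;
- $\xi^{-\chi}/L\le W\le\xi^{-\chi}L$;
- $\omega$ has mass at most $N\xi$, and $\omega=0$ if $h\le3$.

Its mass at $1$ is $\xi^{q-\chi+o(1)}$, which tends to infinity as $\xi\to0$.

We describe a backward *stage* that leads from a state of size $\xi$ to one of size $\zeta=\xi^{1/\Lambda}$. The stages will be applied in succession, starting from a state with two atoms. Each creates at most eleven atoms, all in $(0,\xi^c]$ for a fixed $c>0$. Hence the atoms of $\omega$ are uniformly small, and only a bounded number of them exceed the current size $\xi$.

*A stage for $h\ge4$.* Here $2m-1>3p\ge6$, so $2m-1\ge7$. Choose

$$p<q<\chi<\min\{q+1,(2m-1)/3\},\qquad \Lambda=1+(\chi-1)/q\in(1,2),$$

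and $\eta\in(0,1/8)$ with $3\chi<(1-2\eta)(2m-1)$. We apply Lemma 4.1 five times, with $D_i\asymp\xi^{d_i}$ and

$$(d_1,\dots,d_5)=(1-2\eta,\ 1-\eta,\ \Lambda^{-1/3},\ \Lambda^{-2/3},\ \Lambda^{-1}).$$

We use $\iota=0$ the first time and $\iota=\operatorname{mod}(h,2)$ afterwards. After each application the two new atoms are included in $\omega$.

We check (a). The conditions $\theta\ll1$ and $\tau\ll1$ are equivalent to

$$D\ll W,\qquad W^{3+2\iota}D^{2m-1}\ll1 .$$

Each holds with a power of $\xi$ to spare:

- For $i=1$ this follows from the choice of $\eta$.
- For $i=2$ and odd $h$ we have $W\asymp D_1$ and $D_2\ll D_1\ll1$.
- In all other cases $W\asymp1/D_{i-1}$ and $d_{i-1}/d_i<2^{1/3}<7/5$.

Furthermore, $u=\xi L\ll D_i$, and so $u^2\ll D_i\le\tau\theta^2$.

We check (b). The initial mass of $\omega$ is $\ll ND_i$ for all $i$. The added atoms are also small enough, because $4d_i/3>d_{i'}$ whenever $i<i'$. The two forbidden intervals lie above $\xi$, where $\omega$ has a bounded number of atoms. Each such atom excludes a set of values of $\log D_i$ of bounded length. Thus an admissible $D_i$ exists in $[\xi^{d_i},C\xi^{d_i}]$, for a fixed $C$.

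In the fifth cycle we take $Z=\zeta^q$ in (4.2) when forming $\rho_1$, and then perform the final step (S). By (iv), the added atom lies at $a_1\asymp D_5\asymp\zeta$. We take this atom as the new $\pi$, and all other atoms below $1$ as the new $\omega$. The new value of $W$ is

$$\asymp\frac{\zeta^q}{ND_5}\asymp\zeta^{q-1-\Lambda q}=\zeta^{-\chi}.$$

The new $\omega$ has mass $O(\xi^q)=O(\zeta^{q+\chi-1})\ll\zeta^{q+1}$, because $\chi>2$. We have reached a state of size $\zeta$.

*A stage for $h\in\{2,3\}$.* Put $\iota=h-2$ and $\bar m=m+1+\iota$. The hypotheses give $p<\bar m<2m-1$. Choose $q\in(p,\bar m)$, and for $\Lambda\ge1$ let

$$\chi=\frac{(\Lambda-1)q+2\bar m}{\Lambda+1}>q .$$

The product $\Lambda\chi$ equals $\bar m$ at $\Lambda=1$ and tends to infinity with $\Lambda$. Taking $\Lambda$ slightly below the first solution of $\Lambda\chi=2m-1$, we get

$$\Lambda\chi<2m-1<\Lambda\chi+2(\Lambda-1). \tag{4.4}$$

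We apply Lemma 4.1 once, with $D=\zeta^{2\bar m}\xi^{-\chi}$. Then $\theta$ is within a factor $L^{1/(2\bar m)}$ of $\zeta$, and (4.4) gives (a).

Before the final step (S), we raise the mass of $\rho_1$ below $1$ to $\sim\zeta^q$. For $h=3$ we take $Z=\zeta^q$ in the parity step. For $h=2$ we choose $a$ in (4.3) so that $Na/(\theta-a)=\zeta^q$. All atoms below $1$ form the new $\pi$, and they lie in $(0,\theta]\subset(0,\zeta\log(1/\zeta)]$. The new value of $W$ is $\asymp\zeta^q/(ND)\asymp\zeta^{-\chi}$. Again we have a state of size $\zeta$.

*Passage to the limit.* Fix a small $\xi_0$ and let $\xi_j=\xi_0^{\Lambda^j}$. For each $J$, start from $\xi_J^q\delta_{\xi_J}+\xi_J^{q-\chi}\delta_1$ and perform $J$ stages. This gives a measure $\rho_0^J$ whose SDC trajectory visits a state of size $\xi_j$ at an index $k_j$, for every $j\le J$. The index $k_j$ is a fixed multiple of $j$.

An atom created between the sizes $\xi_j$ and $\xi_{j-1}$ contributes at most $\xi_{j-1}^{(q-p)/2}$ to $\int\lambda^{-p}d\rho$ when it is created. Every further backward step multiplies its mass by a bounded factor. Hence, with $C$ independent of $J$,

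$$\int\lambda^{-p}\,d\rho_0^J\le C+\sum_{j\ge1}C^j\xi_{j-1}^{(q-p)/2}<\infty. \tag{4.5}$$

The number of atoms above any positive level is bounded independently of $J$. For each $k$, the root $r_k$ lies in a compact subset of $(0,1)$ that does not depend on $J$. Along a diagonal subsequence, all roots converge and $\rho_0^J$ converges weakly to a measure $\rho_0$. This measure satisfies the bound (4.5) and is purely atomic, and its atoms accumulate only at $0$.

The mean conditions of the Cauchy steps, the equations (2.3) and the inequalities $\theta\ge a_k$ pass to the limit. The atom at $1$ is isolated, so its mass converges at every index, and the limit is positive. Thus no limit gradient vanishes. By Lemma 2.1, the limit roots are those of SDC started from $\rho_0$.

Let $A$ be the diagonal operator whose entries $\lambda_i$ are the atoms of $\rho_0$. Let $b=0$, and let $x_0$ have coordinates $\rho_0(\{\lambda_i\})^{1/2}/\lambda_i$. Assumptions 1–2 hold, and

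$$2f(x_{k_j})\ge\rho_{k_j}(\{1\})\ge\frac{\xi_j^{q-\chi}}{2\log(1/\xi_j)}\to\infty .\qquad\square$$

Taking $\nu=0$ in Theorems 3.1 and 4.1 answers the question of Section 1.

**Corollary 4.1** *Given $m\ge1$, there exists $h\ge2$ such that SDC converges from every starting point on every problem satisfying Assumption 1 if and only if $m\le3$. In that case every sufficiently large $h$ has this property.*

**Remark 4.1** A lower bound on $h$ cannot be dropped from Theorem 3.1. By the second case of Theorem 4.1, SDC can diverge for $(h,m)=(2,3)$.

## 5 Conclusions

On quadratic problems with a compact Hessian, a long run of Cauchy steps stabilizes up to three repetitions of the Yuan steplength. From four repetitions on, no fixed run is long enough. In particular, the choices $m=4$ and $m=8$ tested in [4] can give unbounded objective values for every $h$, whereas the safeguard of SDCM always restores convergence. Each additional power of $A$ in the source condition allows three more repetitions.

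We have not decided the borderline case $2m=6\nu+7$, which does not arise for $\nu=0$. The smallest admissible $h$ for $m=2$ and $m=3$ is also unknown, and our bounds are far above the values used in practice. Finally, our divergent examples use specially placed eigenvalues and starting points, so they leave open whether divergence occurs for typical data.

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. Tokyo **11**, 1–16 (1959)
2. Azmi, B., Kunisch, K.: Analysis of the Barzilai-Borwein step-sizes for problems in Hilbert spaces. J. Optim. Theory Appl. **185**, 819–844 (2020)
3. Dai, Y.H.: Alternate step gradient method. Optimization **52**, 395–415 (2003)
4. De Asmundis, R., di Serafino, D., Hager, W.W., Toraldo, G., Zhang, H.: An efficient gradient method using the Yuan steplength. Comput. Optim. Appl. **59**, 541–563 (2014)
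5. De Asmundis, R., di Serafino, D., Landi, G.: On the regularizing behavior of the SDA and SDC gradient methods in the solution of linear ill-posed problems. J. Comput. Appl. Math. **302**, 81–93 (2016)
6. Gu, R.: Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705 (2026)
7. Li, X.R., Huang, Y.K.: A note on R-linear convergence of nonmonotone gradient methods. J. Oper. Res. Soc. China
8. McCormick, S.F., Rodrigue, G.H.: A uniform approach to gradient methods for linear operator equations. J. Math. Anal. Appl. **49**, 275–285 (1975)
9. Pronzato, L., Wynn, H.P., Zhigljavsky, A.A.: Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. Math. Program. **107**, 409–438 (2006)
10. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**, 321–326 (1993)
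11. Raydan, M., Svaiter, B.F.: Relaxed steepest descent and Cauchy-Barzilai-Borwein method. Comput. Optim. Appl. **21**, 155–167 (2002)
12. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
13. Xie, Y., Liu, J.P., Sun, C., Yuan, Y.: New gradient methods with 3-dimensional quadratic termination. arXiv:2602.13141 (2026)
14. Yang, S., Yuan, Y.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
15. Yuan, Y.: A new stepsize for the steepest descent method. J. Comput. Math. **24**, 149–156 (2006)
16. Zhou, Y., Gu, R., Yuan, Y.: Structured spectral step-sizes and rebound-aware ordering for gradient methods. arXiv:2606.25311 (2026)
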